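# Simulated Annealing Algorithms for Continuous Global Optimization: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Locatelli's simulated annealing algorithms, in which the temperature and the step radius tend to zero near the record value and stay bounded below elsewhere. His assumptions require a continuous objective on a compact convex set, nearly uniform sampling, slow schedules, and local conditions on descents and ascents near the optimum. Under these assumptions, we give a short, self-contained proof of his theorem that both the iterates and the candidate points converge in probability to the global optimum. The proof rests on a one-step drift inequality for the function value truncated just above the record. It dispenses with his assumption linking the threshold to the step radius, and it shows that the convergence is not almost sure.

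**Key Words.** Global optimization, simulated annealing, convergence in probability, Lyapunov functions.

## 1. Introduction

Consider the global optimization problem

$$f^*=\min_{x\in X}f(x),$$

where $X\subset\mathbb R^d$ is compact and $f$ is continuous. We write $S(x,R)$ for the closed Euclidean ball with center $x$ and radius $R$, and $m$ for Lebesgue measure. We also set

$$B_\epsilon=\{x\in X: f(x)\le f^*+\epsilon\},\qquad \ell=\operatorname{diam}(X),\qquad M=\max_X f-f^*.$$

The algorithms of Locatelli (Ref. 1) depend on a threshold $\theta>0$, constants $\delta_1,\delta_2>0$, and two deterministic, positive, nonincreasing sequences $\{c_k\}$, $\{r_k\}$ tending to 0. Start from $Y_0\in X$ with record $f_0^*=f(Y_0)$, and let $z_k$ denote the evaluations made up to iteration $k$. Iteration $k$ runs as follows.

**Step 1.** Call the iteration *cold* if $f(Y_k)\le f_k^*+\theta$, and *hot* otherwise. If it is cold, take the temperature $t_k=c_k$ and the radius $R_k=r_k$. If it is hot, take any $t_k\ge\delta_1$ and $R_k\ge\delta_2$.

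**Step 2.** Draw a candidate point $X_{k+1}\in S(Y_k,R_k)\cap X$.

**Step 3.** Put $Y_{k+1}=X_{k+1}$ with probability

$$\min\{1,\exp([f(Y_k)-f(X_{k+1})]/t_k)\},\tag{1}$$

and put $Y_{k+1}=Y_k$ otherwise.

**Step 4.** Update the record by $f_{k+1}^*=\min\{f_k^*,f(X_{k+1})\}$.

The values $t_k$, $R_k$ and the law of $X_{k+1}$ are measurable functions of $k$ and the state $(Y_k,z_k)$. We write $P_k$ and $E_k$ for probability and expectation in the transition from this state, that is, given the past. Since $f_k^*\ge f^*$,

$$Y_k\in B_\theta\ \Longrightarrow\ \text{iteration $k$ is cold}.\tag{2}$$

The main result of Ref. 1 (Theorems 4.1 and 4.2 there) is that, under Assumptions 3.1–3.7 below and for all sufficiently small thresholds,

$$\lim_{k\to\infty}P[Y_k\in B_\epsilon]=\lim_{k\to\infty}P[X_k\in B_\epsilon]=1,\qquad\forall\epsilon>0.\tag{3}$$

Our purpose is to prove this from first principles. Section 2 reviews earlier work. Section 3 states the assumptions and derives the convergence of the record. Section 4 proves (3).

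## 2. Convergence Proofs in the Literature

Bélisle (Ref. 2) proved convergence in probability of $f(Y_k)$ when the temperature tends to zero and the sampling density is bounded below on all of $X$. Yang (Ref. 3) allowed this lower bound to decay with $k$. Gerber and Bornn (Ref. 4) obtained almost sure convergence in that setting under fast cooling. In these works, a neighborhood of the optimum can be reached in one step from every point, which Step 2 does not guarantee. Gelfand and Mitter (Ref. 5) obtained convergence of the candidate points as well, for smooth objectives and Gaussian sampling.

Locatelli introduced the record-dependent temperature, with a fixed radius, in Ref. 6, and the record-dependent radius in Ref. 1. The latter article omits its proofs, which it describes as technical, and refers to a report (Ref. 7). We know of no other proof of (3). We have not had access to the report, so we cannot compare the two arguments step by step or exclude some overlap. In particular, the idea of crossing $X$ within one block of iterations is built into Assumption 3.3 and belongs to Locatelli.

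The general devices that we use are also known. Drift conditions were applied to simulated annealing in Refs. 8 and 9, and exponential test functions are standard in drift analysis (Ref. 10). Adding a correction of the order of the step size is the perturbed Lyapunov function method (Ref. 11; see also Ref. 12). Our final recursion is of the type studied by Chung (Ref. 13). No result from these works is needed below.

Two observations make the present proof short. First, the assumptions force $c_k/r_k\to0$, so the expected ascent in a cold iteration is $o(r_k)$ everywhere in $X$. Second, $\min\{f(Y_k),f_k^*+\theta\}$ cannot increase in a hot iteration. A single inequality then covers both kinds of iteration, and no estimate of exit times or excursion lengths is required.

## 3. Assumptions and Preliminary Results

The assumptions are those of Ref. 1, with the same numbering. As there, a condition on $P_k$ is imposed for every indicated position $Y_k$ and every $z_k$.

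**Assumption 3.1.** There are constants $0<g\le G$ such that, in every state and for every Borel set $B\subseteq S(Y_k,R_k)\cap X$,

$$g\,\frac{m(B)}{m(S(Y_k,R_k)\cap X)}\le P_k[X_{k+1}\in B]\le G\,\frac{m(B)}{m(S(Y_k,R_k)\cap X)}.$$

**Assumption 3.2.** The set $X$ is compact and convex with nonempty interior, and $f$ is continuous with a unique global minimizer $x^*$.

In particular, $M>0$. These two assumptions allow the candidate point to advance toward any prescribed target.

**Lemma 3.1.** Let Assumptions 3.1 and 3.2 hold. For every $\rho>0$, there is $\alpha=\alpha(\rho)>0$ such that, whenever $w\in X$ and $|Y_k-w|\ge\rho$,

$$P_k\Big[\,|X_{k+1}-w|\le|Y_k-w|-\tfrac34\min\{R_k,\rho\}\Big]\ge\alpha.$$

**Proof.** Note that $\rho\le\ell$. Put $R=\min\{R_k,\rho\}$, and let $u$ be the point of the segment $[Y_k,w]$ at distance $7R/8$ from $Y_k$. By convexity, the set

$$C=u+\frac{R}{8\ell}(X-u)$$

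lies in $S(u,R/8)\cap X$. Hence $C\subseteq S(Y_k,R_k)\cap X$, and every point of $C$ is within distance $|Y_k-w|-3R/4$ of $w$. If $\omega$ is the volume of the unit ball, then

$$m(C)=\Big(\frac R{8\ell}\Big)^d m(X),\qquad m(S(Y_k,R_k)\cap X)\le\omega\min\{R_k,\ell\}^d\le\omega\Big(\frac{\ell R}{\rho}\Big)^d.$$

Assumption 3.1 gives the claim with $\alpha=g\,m(X)\,\omega^{-1}[\rho/(8\ell^2)]^d$. □

The next assumption divides time into blocks $[q_j,q_{j+1})$. Define

$$s_k=\min\Big\{s:\sum_{i=0}^s r_{k+i}\ge2\ell\Big\},\qquad q_0=1,\qquad q_{j+1}=q_j+s_{q_j},$$

$$\Delta F_k=\max_{x\in X}\ \max_{y\in S(x,r_k)\cap X}[f(y)-f(x)],\qquad \beta_j=\exp(-\Delta F_{q_j}/c_{q_{j+1}}).$$

It is implicit in the assumption that the blocks are finite and nonempty, that is, $\sum_k r_k=\infty$ and $r_1<2\ell$.

**Assumption 3.3.** For a given constant $\psi\in(0,1)$,

$$\sum_{j=1}^\infty(\psi\beta_j)^{s_{q_j}}=\infty.$$

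The value of $\psi$ will not matter, since we use only the consequence $\sum_j\beta_j^{s_{q_j}}=\infty$. We now prove convergence of the record under the condition

$$\lim_{k\to\infty}c_k/r_k=0,\tag{4}$$

which Lemma 3.2 will derive from the remaining assumptions.

**Theorem 3.1.** Let Assumptions 3.1–3.3 and condition (4) hold. Then, with probability 1, every point of $X$ is a limit point of $\{Y_k\}$. In particular, $f_k^*\to f^*$ with probability 1.

**Proof.** Fix $w\in X$ and $\rho>0$, let $\alpha=\alpha(\rho)$, and call $k$ a *visit* if $|Y_k-w|<\rho$. Since countably many pairs $(w,\rho)$ suffice, we need only show that there are almost surely infinitely many visits.

Cutting the segment from $x^*$ to a maximizer of $f$ into $\lceil\ell/r_k\rceil$ equal pieces shows that $\Delta F_k\ge Mr_k/(\ell+r_k)$. Thus (4) gives $\beta_j\le\exp(-\Delta F_{q_j}/c_{q_j})\to0$. Also $s_k\to\infty$, because $(s_k+1)r_k\ge2\ell$. Writing $q=q_j$, $s=s_q$ and $n=\lfloor3s/4\rfloor$, we therefore have, for all large $j$,

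$$r_q\le\min\{\rho,\delta_2\},\qquad\beta_j\le\min\{\alpha^3,e^{-M/\delta_1}\},\qquad n>\tfrac23(s+1).$$

At every iteration $k\in[q_j,q_{j+1})$, hot or cold, it follows that $\min\{R_k,\rho\}\ge r_k$ and that the acceptance probability (1) is at least $\beta_j$. By Lemma 3.1, the event

$$\Gamma_k=\{k\text{ is a visit}\}\cup\{|Y_{k+1}-w|\le|Y_k-w|-\tfrac34r_k\}$$

satisfies $P_k[\Gamma_k]\ge\alpha\beta_j\ge\beta_j^{4/3}$. Given the past at time $q$, the events $\Gamma_q,\dots,\Gamma_{q+n-1}$ thus all occur with probability at least $\beta_j^{4n/3}\ge\beta_j^s$.

If they all occur, the block contains a visit. Otherwise, since $\{r_k\}$ is nonincreasing, the distance to $w$ would fall by at least

$$\frac34\sum_{i=0}^{n-1}r_{q+i}\ \ge\ \frac34\cdot\frac n{s+1}\cdot2\ell\ >\ \ell,$$

which is impossible. Consequently, for every large $J$, Assumption 3.3 gives

$$P[\text{there is no visit }k\ge q_J]\le\prod_{j\ge J}\big(1-\beta_j^{s_{q_j}}\big)=0.$$

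The last assertion follows because $f_k^*$ is nonincreasing and $f^*\le f_k^*\le f(Y_k)$. □

The remaining assumptions are local and involve a constant $\bar\epsilon>0$. Write $A_\epsilon=B_{2\epsilon}\setminus B_{\epsilon/2}$.

**Assumption 3.4.** For all $x\in B_{2\bar\epsilon}$ and $\epsilon>0$, we have $m(S(x,\delta_2)\cap B_\epsilon)>0$.

We list this assumption for completeness and never use it.

**Assumption 3.5.** For some $v_1>0$, we have $f(y)\le f(x)+v_1r_k$ whenever $x\in B_{\bar\epsilon}$ and $y\in S(x,r_k)\cap X$.

**Assumption 3.6.** For each $\epsilon\in(0,\bar\epsilon]$, there are $v_2,p>0$ and an integer $K_2$ such that, if $k\ge K_2$ and $Y_k\in A_\epsilon$, then

$$P_k\big[f(Y_{k+1})\le f(Y_k)-v_2r_k,\ \ |Y_{k+1}-x^*|\le|Y_k-x^*|-r_k/2\big]\ge p.$$

**Assumption 3.7.** For each $\epsilon\in(0,\bar\epsilon]$, there is a sequence $b_k\to0$ such that, if $Y_k\in A_\epsilon$ and $R_k=r_k$, then

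$$P_k[f(Y_{k+1})>f(Y_k)]\le b_k.$$

**Lemma 3.2.** Let $\theta\in(0,\bar\epsilon]$. Then Assumptions 3.1, 3.2, 3.5 and 3.7 imply (4).

**Proof.** Take $0<\epsilon<\min\{\theta,M\}$ and $w\in X\setminus B_\epsilon$, and let $x$ be a point of the compact set $B_\epsilon$ nearest to $w$. Every point of $X$ strictly closer to $w$ has function value above $f^*+\epsilon$. By continuity along $[x,w]$, we get $f(x)=f^*+\epsilon$, so $x\in A_\epsilon\cap B_\theta$.

Consider a state with $Y_k=x$; the iteration is cold by (2). By Lemma 3.1 with $\rho=|x-w|$, the candidate is strictly closer to $w$, and hence has a larger function value, with probability at least $\alpha$. By Assumption 3.5, it is then accepted with probability at least $\exp(-v_1r_k/c_k)$. Thus

$$\alpha\exp(-v_1r_k/c_k)\le b_k\to0,$$

which proves (4). □

## 4. Convergence Results

We treat the iterates first.

**Theorem 4.1.** Let $\theta\in(0,\bar\epsilon]$. Suppose that Assumptions 3.1–3.7 hold or, more generally, that Assumptions 3.1–3.3, Assumption 3.6 and condition (4) hold. Then

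$$\lim_{k\to\infty}P[Y_k\in B_\epsilon]=1,\qquad\forall\epsilon>0.$$

**Proof.** By Lemma 3.2, the first set of hypotheses implies the second. Choose $\rho\in(0,\delta_2]$ with $S(x^*,\rho)\cap X\subseteq B_\theta$, let $\alpha=\alpha(\rho)$, and choose $\lambda>0$ so large that

$$\alpha\,e^{-M/\delta_1}e^{3\lambda\rho/4}\ge2.$$

Define

$$Z_k=\min\{f(Y_k),f_k^*+\theta\}-f^*,\qquad W_k=e^{-\lambda|Y_k-x^*|},\qquad V_k=Z_k+r_k(1-W_k).$$

Since $f_k^*\ge f^*$, $0<W_k\le1$ and $r_{k+1}\le r_k$, we have

$$\min\{f(Y_k)-f^*,\theta\}\le V_k\le f(Y_k)-f^*+r_k,\tag{5}$$

$$V_{k+1}-V_k\le(Z_{k+1}-Z_k)-r_k(W_{k+1}-W_k).\tag{6}$$

Fix $\epsilon\in(0,\theta)$, and let $I_k$ be the indicator of the event $\{Y_k\notin B_\epsilon,\ f_k^*\le f^*+\theta\}$. We claim that, for some $\gamma>0$ and all large $k$,

$$E_k[V_{k+1}]-V_k\le-\gamma r_kI_k+c_k+\lambda r_k^2.\tag{7}$$

*Hot iterations.* Here $Z_k=f_k^*+\theta-f^*\ge Z_{k+1}$. Moreover, $R_k\ge\rho$, and $|Y_k-x^*|>\rho$ by (2). By Lemma 3.1 and (1), the iterate moves at least $3\rho/4$ closer to $x^*$ with probability at least $\alpha e^{-M/\delta_1}$. As $W_{k+1}$ is always positive, the choice of $\lambda$ gives $E_k[W_{k+1}]\ge2W_k$. By (6),

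$$E_k[V_{k+1}]-V_k\le-r_kW_k\le-e^{-\lambda\ell}r_k.$$

*Cold iterations.* Here

$$Z_{k+1}-Z_k\le f(Y_{k+1})-f(Y_k),\qquad|W_{k+1}-W_k|\le\lambda r_k.$$

A proposed ascent of size $h>0$ is accepted with probability $e^{-h/c_k}$, and $he^{-h/c_k}\le c_k$. So the positive part of $f(Y_{k+1})-f(Y_k)$ has conditional mean at most $c_k$.

If also $I_k=1$, then $Y_k\in B_{2\theta}\setminus B_\epsilon$. This set is covered by finitely many of the sets $A_{\theta/4^i}$, $i\ge0$. Let $\gamma_0>0$ be the least of the corresponding products $pv_2$ in Assumption 3.6. Once $k$ exceeds the corresponding integers $K_2$, the negative part of $f(Y_{k+1})-f(Y_k)$ has conditional mean at least $\gamma_0r_kI_k$. By (6), the two cases prove (7) with $\gamma=\min\{\gamma_0,e^{-\lambda\ell}\}$.

*Taking expectations.* Put $a_k=E[V_k]$. Theorem 3.1 gives $P[f_k^*>f^*+\theta]\to0$, so by (5),

$$a_k\le\epsilon+M\,P[Y_k\notin B_\epsilon]+r_k\le\epsilon+M\,E[I_k]+o(1).$$

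Combining this with (7) and (4), we get

$$a_{k+1}\le a_k-(\gamma r_k/M)(a_k-\epsilon)+o(r_k).$$

For large $k$, the last term is at most $\gamma r_k\epsilon/M$, and therefore

$$a_{k+1}-2\epsilon\le(1-\gamma r_k/M)(a_k-2\epsilon).$$

Since $r_k\to0$ and $\sum_kr_k=\infty$, iterating gives $\limsup_k a_k\le2\epsilon$. The sequence $\{a_k\}$ is nonnegative and does not depend on $\epsilon$, so $a_k\to0$. Finally, (5) and Markov's inequality give, for every $\epsilon>0$,

$$P[Y_k\notin B_\epsilon]\le a_k/\min\{\epsilon,\theta\}\to0.\qquad\square$$

The result for the candidate points follows at once.

**Theorem 4.2.** Under the hypotheses of Theorem 4.1,

$$\lim_{k\to\infty}P[X_k\in B_\epsilon]=1,\qquad\forall\epsilon>0.$$

**Proof.** Let $\eta=\min\{\epsilon/2,\theta\}$. By uniform continuity, $\Delta F_k\le\epsilon/2$ for large $k$. For such $k$, if $Y_k\in B_\eta$, then the iteration is cold by (2), and

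$$f(X_{k+1})\le f(Y_k)+\Delta F_k\le f^*+\epsilon.$$

Hence $P[X_{k+1}\in B_\epsilon]\ge P[Y_k\in B_\eta]\to1$. □

These theorems, like the formal statements in Ref. 1, assert convergence in probability. The accompanying text of Ref. 1 speaks of convergence with probability 1, but this cannot be read as almost sure convergence. Indeed, under the same hypotheses, Lemma 3.2 and Theorem 3.1 show that almost surely every point of $X$ is a limit point of $\{Y_k\}$, and hence also of $\{X_k\}$.

## 5. Conclusions

The main result of Ref. 1 follows from a volume estimate, a crossing argument for the record, and the drift inequality (7). The proof works for every $\psi\in(0,1)$. It uses neither Assumption 3.4, nor the upper bound in Assumption 3.1, nor the distance requirement in Assumption 3.6. Assumptions 3.5 and 3.7 are applied at a single point and can be replaced by $c_k/r_k\to0$, a condition on the schedules alone.

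Uniqueness of the minimizer serves only to ensure $M>0$. With the distance requirement deleted and $x^*$ any global minimizer, the same proof gives (3) for a nonconstant $f$ with any set of global minimizers. We have not addressed Theorems 4.3 and 4.4 of Ref. 1, which draw weaker conclusions without Assumption 3.6.
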